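# Registering Partially Overlapping Noisy Point Clouds: The Exact Minimax Exponent via Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radar scans are noisy, and two scans rarely cover the same part of a scene. We determine the accuracy of rigid registration when both effects are present. Before noise is added, the two scans are assumed to have the same distribution outside a known compact region $K$ satisfying an interior cone condition, and to be arbitrary inside it. The shared part may be any bounded scene that identifies the pose and has no infinitesimal symmetry. For $n$ points and known Gaussian noise of fixed covariance, we prove that the minimax error is
$$\exp\{-(\tau+o(1))\log n/\log\log n\}.$$
Here $\tau$ is the level of the Siciak extremal function of $K$ above which the scene stops being rigid. Hence no algorithm has a polynomial worst-case rate, however small the fixed fraction of unshared points. The exponent is attained, without knowledge of the scene, by matching the moments of the orthonormal polynomials of the *unshared* region. For known range and angle noise, we prove that the minimax error is $\exp\{-\Theta(\sqrt{\log n})\}$ when $K$ contains an angular sector covering the ranges of the scene.

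## 1. Introduction

Point cloud registration supplies the relative poses on which radar odometry and mapping are built. Each measured point is displaced by noise, and occlusion and the limited field of view make part of each scan invisible in the other. Li et al. [1] recently proposed to register 4D radar scans by the Generalized Method of Moments (GMM) [2]. Their analysis assumes that both clouds have the same distribution up to a rigid motion. To approach this assumption, they first crop the clouds to the jointly observed region. However, noise carries unshared points across the cropping boundary. This raises two questions: what accuracy remains achievable, and which moments achieve it?

Correspondence-based methods handle partial overlap by rejecting matches, as in trimmed ICP [3]. TEASER [4] and the recent PESTO [5] also have worst-case error bounds. These bounds are conditional on suitable correspondences with bounded errors, and they do not describe the best accuracy for independently sampled scans.

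Distribution-level methods avoid correspondences. GMMReg [6] matches Gaussian mixtures, and MMD-Reg [7] matches random Fourier moments, with learned weights for partial overlap. For moment matching, either difficulty alone is harmless. Without noise, one uses smooth kernels supported in the overlap. With complete overlap, one uses noise-corrected polynomials. In both cases, six moments with an invertible Jacobian give the rate $n^{-1/2}$ near a good initial guess. We are not aware of a minimax result for registration when the two difficulties occur together.

The closest statistical work is by Aragam and Tai [8]. They study a univariate mixture of two components, each a Gaussian convolved with a density on an interval. They show that learning the components to accuracy $\delta$ takes $(1/\delta)^{\Theta(\log\log(1/\delta))}$ samples, with unmatched constants in the exponent. The scale $\log n/\log\log n$ therefore already appears in their work. We obtain the exact constant for the nonlinear problem of pose estimation, for general three-dimensional regions and for each individual scene.

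Several of our tools are classical. Hermite correction and lower bounds by moment matching appear, for example, in [9, 10]. The extremal function is due to Siciak [11], and the estimates in Lemma 1 are of a known type [12]. The growth of orthonormal polynomials away from their support underlies Christoffel-function methods [13]. Debiasing of polar measurements is standard in tracking [14].

Under the assumptions of Section 2, we make three contributions.

- **The exact sensitivity of moments to the pose.** Polynomial moments of degree $k$ determine the pose to accuracy $e^{-(\tau+o(1))k}$, whatever lies in the unshared region (Theorem 1 and Lemma 2). No smoothness of the scene is needed.
- **The minimax exponent and an optimal GMM estimator.** For Gaussian noise of level $\sigma\le n^{o(1)}$ with $\sigma^2\log n\to\infty$, the minimax error is
$$\exp\Big\{-(\tau+o(1))\frac{\log n}{\log(\sigma^2\log n)}\Big\}$$
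(Theorem 2). For bounded $\sigma$, a polynomial rate is possible if and only if $\sigma=O(1/\sqrt{\log n})$ (Corollary 1).
- **The rate under radar noise.** The same estimator handles range and angle noise attached to each sensor. Its exponent has the optimal order $\sqrt{\log n}$ when an angular sector is unshared (Theorem 3).

## 2. Problem formulation

For a rigid motion $T(x)=\mathbf Rx+\mathbf t$, put $|T|=\|\mathbf R-I\|+\|\mathbf t\|$, using the operator norm. Then $|T^{-1}|=|T|$ and $|TT'|\le|T|+|T'|$. The true motion $T_0$ maps the source frame to the target frame. It lies in a known compact neighborhood $\Theta\subset\mathrm{SE}(3)$ of the identity. We write $T_\#\nu$ for the image of a measure $\nu$.

Let $K\subset\mathbb R^3$ be a known nonempty compact set in the target frame, called the *unshared region*. The *shared scene* is a compactly supported measure $\lambda$ with $\lambda(K)=0$ and mass $1-w$, where $0<w<1$. Define
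$$\mathcal M=\{\lambda+\nu':\ \nu'\ge0,\ \operatorname{supp}\nu'\subset K,\ \nu'(K)\le w\}.$$

The target and source scans have laws $\mu,\nu\in\mathcal M$, expressed in the target frame. The scans are independent, and each consists of $n$ independent trials. A trial draws a scatterer from the scan's law, or returns nothing with the remaining probability. This includes i.i.d. sampling and also allows the two unshared parts to have different sizes.

A source scatterer $z$ and a target scatterer $z'$ are reported as
$$x=T_0^{-1}z+\xi,\qquad y=z'+\xi',\qquad \xi\sim\mathcal N(0,\sigma^2\Sigma_X),\quad \xi'\sim\mathcal N(0,\sigma^2\Sigma_Y).\tag{1}$$
All noises are independent. The positive definite matrices $\Sigma_X,\Sigma_Y$ are fixed and known, and the known level $\sigma>0$ may depend on $n$. The minimax error is
$$\mathcal R_n=\inf_{\hat T}\ \sup_{T_0\in\Theta,\ \mu,\nu\in\mathcal M}\mathbb E\,|\hat TT_0^{-1}|.$$
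The infimum includes estimators that know $\lambda$. Our estimator will not use it.

Let $\mathcal P_k$ be the real polynomials on $\mathbb R^3$ of degree at most $k$, and let $\|P\|_K=\max_K|P|$. The extremal function of $K$ is
$$V(x)=\sup\{k^{-1}\log|P(x)|:\ k\ge1,\ P\in\mathcal P_k,\ \|P\|_K\le1\}.$$
It vanishes on $K$. It is positive at every $x\notin K$, as one sees by normalizing $1-\|\cdot-x\|^2/D^2$ for large $D$.

An infinitesimal rigid motion is a vector field $v(x)=\omega\times x+b$. These fields form the six-dimensional space $\mathfrak{se}(3)$, on which we fix a norm, and $e^v$ denotes the time-one flow. The change of the scene under $v$ is the distribution
$$h_v(G)=\int v\cdot\nabla G\,\mathrm d\lambda .$$
With the convention $\max\emptyset=0$, define the *rigidity level*
$$\tau=\min_{v\ne0}\ \max_{x\in\operatorname{supp}h_v}V(x).\tag{2}$$
The fields for which the inner maximum is at most a given number form a subspace. Hence the inner maximum takes finitely many values, and the minimum is attained. In words, $\tau$ is the level at which the part of the scene in $\{V>\tau\}$ first acquires an infinitesimal symmetry.

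We make three assumptions.

- **(A1)** There is $r_0>0$ such that every point of $K$ lies in a convex subset of $K$ containing a closed ball of radius $r_0$.
- **(A2)** $\tau>0$. Equivalently, no $h_v$ with $v\neq0$ vanishes on $\mathbb R^3\setminus K$.
- **(A3)** If $S\in\Theta\Theta^{-1}$, $\nu\in\mathcal M$ and $S_\#\nu=\lambda$ on $\mathbb R^3\setminus K$, then $S=\mathrm{Id}$.

Assumption (A1) holds for closures of bounded Lipschitz domains. Assumption (A3) says that two different poses cannot produce the same law of the data. It follows from (A2) when $\Theta$ is small, by the inverse function theorem applied to six smooth moments supported off $K$.

Throughout, $\Omega$ is a closed ball centered at the origin whose interior contains $S(K\cup\operatorname{supp}\lambda)$ for all $S\in\Theta\Theta^{-1}$. Positive constants $c,C$ may depend on the fixed objects and on auxiliary parameters. They do not depend on $n,k,\sigma,\mu,\nu$ or $T_0$.

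## 3. GMM-based registration under partial overlap

We first remove the noise from polynomial moments and choose the kernels. We then determine how strongly these moments react to a motion, and derive the statistical results from this.

### 3.1 The noise-corrected moments

For a polynomial $P$, define
$$\hat m_X(P)=\frac1n\sum_{j}\mathbb E_{\tilde\xi}\,P(x_j+\mathrm i\tilde\xi),\qquad\tilde\xi\sim\mathcal N(0,\sigma^2\Sigma_X),$$
where the sum runs over the returned source points. Define $\hat m_Y$ in the same way. These expressions are real and can be computed in closed form.

Since $\mathbb Ee^{a\cdot(\xi+\mathrm i\tilde\xi)}=1$ for every $a$, we have $\mathbb EP(z+\xi+\mathrm i\tilde\xi)=P(z)$. Consequently,
$$\mathbb E\,\hat m_X(P\circ T)=\int P\circ TT_0^{-1}\,\mathrm d\nu,\qquad \mathbb E\,\hat m_Y(P)=\int P\,\mathrm d\mu.\tag{3}$$

Let $\Delta_k$ be the largest absolute deviation of $\hat m_X(x^\alpha)$ or $\hat m_Y(x^\alpha)$ from its mean, over all monomials of degree at most $k$. One trial has second moment at most
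$$\sup_{z\in\Omega}\mathbb E\big(1+\|z+\xi\|^2+\|\tilde\xi\|^2\big)^k\le\big(C(1+\sigma^2k)\big)^k.$$
Summing over the monomials gives
$$\mathbb E\Delta_k^2\le n^{-1}\big(C(1+\sigma^2k)\big)^k.\tag{4}$$

### 3.2 Kernel function design

A useful kernel must be small where the scans may disagree and large on the shared scene. We therefore take $\phi_1,\dots,\phi_\kappa$, with $\kappa=\binom{k+3}{3}$, to be an orthonormal basis of $\mathcal P_k$ in $L^2(K,\mathrm dx)$.

We use the following classical inequalities for a univariate polynomial $p$ of degree at most $k$ [15]. If $|p|\le1$ on $[-1,1]$, then $|p(t)|\le e^{k\operatorname{arccosh}|t|}$ for $|t|\ge1$ (Chebyshev), $|p'(0)|\le k$ (Bernstein), and $|p'|\le k^2$ on $[-1,1]$ (Markov). On any interval $I$, $\max_I|p|\le(k+1)|I|^{-1/2}\|p\|_{L^2(I)}$ (Nikolskii).

Let $K^\delta$ be the closed $\delta$-neighborhood of $K$. Let $K_\delta$ be the set of points whose closed $\delta$-ball lies in $K$.

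**Lemma 1.** *Under (A1), $V$ is finite and uniformly continuous. For $k\ge1$, $P\in\mathcal P_k$ and $0<\delta\le r_0/4$,*
$$\|P\|_{K^\delta}\le e^{C_Kk\sqrt\delta}\,\|P\|_{K_\delta},\tag{5}$$
$$|P(x)|+\|\nabla P(x)\|\le Ck^3e^{kV(x)}\|P\|_K,\qquad \|P\|_K\le Ck^6\|P\|_{L^2(K)},\tag{6}$$
*where $C_K$ and $C$ depend only on $K$.*

*Proof.* Let $x'$ be within $\delta$ of $x\in K$, and let $y$ be the center of the ball given by (A1). By convexity, $K$ contains the ball of radius $tr_0$ about $(1-t)x+ty$. Thus $(1-t)x'+ty\in K_\delta$ for $t_0\le t\le1$, where $t_0=2\delta/r_0\le1/2$. Chebyshev's inequality on this segment bounds $|P(x')|$ by
$$\Big(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\Big)^k\|P\|_{K_\delta},$$
which proves (5).

Applying (5) to translates of $P$ gives $V(x')\le V(x)+C_K\sqrt\delta$ whenever $\|x-x'\|\le\delta$. This proves finiteness and uniform continuity.

Now take $\delta=r_0/(4k^2)$, so that the factor in (5) is a constant. Bernstein's inequality bounds each partial derivative of $P$ on $K_\delta$ by $(k/\delta)\|P\|_K$. Together with (5) and the definition of $V$, this gives the first bound in (6). Every point of $K_\delta$ is the center of a cube of side $\delta$ contained in $K$. Nikolskii's inequality in each variable, followed by (5), gives the second bound. ∎

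### 3.3 Sensitivity of the moments to the transformation

The response of the moments to a motion $S$ is measured by
$$D_k(S)=\sup\Big\{\Big|\int(P\circ S-P)\,\mathrm d\lambda\Big|:\ P\in\mathcal P_k,\ \|P\|_K\le1\Big\}.$$
An upper bound follows from (6). The lower bound is harder, because exponentially large contributions from different parts of the scene, or from different components of the motion, might cancel. The next theorem rules this out on a neighborhood of the identity that does not shrink with $k$.

**Theorem 1 (Sensitivity of the moments).** *Assume (A1) and (A2), and let $v_*$ be a unit field attaining (2). For every $\varepsilon>0$ there are $r>0$ and $k_0$ such that, for all $k\ge k_0$,*

1. *$D_k(e^{sv_*})\le e^{k(\tau+\varepsilon)}s$ for $0\le s\le r$;*
2. *$D_k(S)\ge e^{k(\tau-\varepsilon)}|S|$ for all $S$ with $|S|\le r$.*

*Proof.* We use two facts. First, differentiation along the flow gives
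$$\int(G\circ Se^{v}-G\circ S)\,\mathrm d\lambda=\int_0^1h_v(G\circ Se^{tv})\,\mathrm dt.\tag{7}$$
Second, suppose that an open set $O$ contains $\operatorname{supp}h_v$ for all $v$ in a subspace $F$. Then
$$|h_v(G)|\le C\|v\|\,\|G\|_{C^1(O)},\qquad v\in F.\tag{8}$$
To see this, multiply $G$ by a smooth cutoff supported in $O$ and equal to one near the supports corresponding to a basis of $F$.

For part 1, take $O=\{V<\tau+\varepsilon/4\}\cap\operatorname{int}\Omega$. Small motions map $O$ into $\{V<\tau+\varepsilon/2\}$. By (6)–(8), $D_k(e^{sv_*})\le Csk^3e^{k(\tau+\varepsilon/2)}$, which suffices for large $k$.

For part 2, fix $0<\beta<\min(1,\tau)$.

*Step 1: one polynomial replaces $V$.* By compactness and the continuity of $V$, there are finitely many $P_p\in\mathcal P_{d_p}$ with $\|P_p\|_K\le1$ and
$$\max_p d_p^{-1}\log|P_p|\ge V-\beta/2\quad\text{on }\Omega.$$
Let $d$ be a large common multiple of the numbers $2d_p$, and let $\Phi$ be the average of the polynomials $P_p^{d/d_p}$. Then
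$$\Phi\in\mathcal P_d,\qquad \Phi\ge0,\qquad\|\Phi\|_K\le1,\qquad\Phi\ge e^{d(V-\beta)}\ \text{on }\Omega.$$

For $v\neq0$ put $A(v)=\max_{\operatorname{supp}h_v}\Phi$, and put $A(0)=0$. The sublevel sets of $A$ are subspaces. Hence $A$ takes values $A_1<\dots<A_M$ on nonzero fields, where $M\le6$ and
$$A_1\ge e^{d(\tau-\beta)}>1=:A_0.$$
Choosing successive complements of these subspaces gives $\mathfrak{se}(3)=F_1\oplus\dots\oplus F_M$, with $A(v)=A_i$ for every nonzero $v\in F_i$. Set
$$g=\min_{1\le i\le M}\log(A_i/A_{i-1}),\qquad\gamma=\min(\beta,\ \beta g/120).$$

*Step 2: test polynomials for each level.* Let $0<\eta<1/8$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1-4\eta]$ and equals one on $[1-3\eta,\infty)$. Its Bernstein polynomials
$$B_j(u)=\sum_{p=0}^j\chi(p/j)\binom jp u^p(1-u)^{j-p}$$
converge to $\chi$ in $C^1[0,1]$ [16].

Only terms with $j-p\le4\eta j$ occur. Their binomial coefficients sum to at most $e^{jH(4\eta)}$, where $H$ is the binary entropy in nats. Therefore, for every $a>0$,
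$$\max_{[0,a]}|B_j|\le e^{jH(4\eta)}\max(a,a^{1-4\eta})^j.$$
By this bound and Markov's inequality, we can fix $\eta$ so small that
$$\|B_j\|_{C^1[0,a]}\le C(ae^\gamma)^j$$
for all $j$ and each of the finitely many ratios $a=A_l/A_i$, where $0\le l\le M$ and $1\le i\le M$.

For $1\le l\le M$, define
$$O_l=\{\Phi<(1+\eta)A_l\}\cap\operatorname{int}\Omega,\qquad O_l'=\{\Phi\le(1+2\eta)A_l\}\cap2\Omega.$$
Then (8) holds for $F_l$ and $O_l$, and all sufficiently small motions map $O_l$ into $O_l'$.

For a polynomial $Q$, put
$$G_{i,j,Q}=Q\,B_j\Big(\frac{\Phi}{(1+2\eta)A_i}\Big),\qquad \psi_{i,Q}=Q\,\chi\Big(\frac{\Phi}{(1+2\eta)A_i}\Big).$$
For fixed $Q$ we obtain
$$\|G_{i,j,Q}\|_K\le C\Big(\frac{e^\gamma}{A_i}\Big)^j,\qquad\|G_{i,j,Q}\|_{C^1(O_l')}\le C\Big(\frac{e^\gamma A_l}{A_i}\Big)^j.\tag{9}$$
Moreover, $G_{i,j,Q}\to\psi_{i,Q}$ in $C^1(O_i')$ as $j\to\infty$.

If $0\neq v\in F_i$, then $\operatorname{supp}h_v$ contains a point where $\Phi=A_i$, and $\psi_{i,1}=1$ near that point. So $\psi_{i,1}h_v$ is a nonzero compactly supported distribution, and it cannot annihilate all polynomials. As the spaces $F_i$ are finite-dimensional, there are a finite set $\mathcal Q$ of polynomials and $c_0>0$ such that
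$$\max_{Q\in\mathcal Q}|h_v(\psi_{i,Q})|\ge3c_0\|v\|,\qquad v\in F_i,\ 1\le i\le M.\tag{10}$$

*Step 3: a degree at which one level dominates.* By the inverse function theorem, every small $S\ne\mathrm{Id}$ can be written as
$$S=e^{v_1}\cdots e^{v_M},\qquad v_l\in F_l,\qquad c|S|\le\max_l\|v_l\|\le C|S|.$$
Let $J=\lfloor(k-\max_{\mathcal Q}\deg Q)/d\rfloor$. For each $l$ with $v_l\neq0$, consider the affine function
$$j\mapsto\log\|v_l\|+j\log A_l.$$

Any two of these functions have slopes differing by at least $g$. They are therefore within $2\gamma J$ of each other only on an interval of length at most $4\gamma J/g$. There are at most 15 pairs, so these intervals contain at most $\beta J/2+15$ integers in total.

For all $k$ beyond a threshold independent of $S$, some integer $j\in[(1-\beta)J,J]$ avoids all these intervals. For this $j$ there is an index $i$ with
$$\|v_l\|A_l^j\le e^{-2\gamma J}\|v_i\|A_i^j\qquad\text{for all }l\ne i.\tag{11}$$

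*Step 4: conclusion.* Choose $Q$ attaining (10) for $v_i$, and let $G=G_{i,j,Q}\in\mathcal P_k$. Telescoping (7) gives
$$\int(G\circ S-G)\,\mathrm d\lambda=\sum_{l=1}^M\int_0^1h_{v_l}\big(G\circ e^{v_1}\cdots e^{v_{l-1}}e^{tv_l}\big)\,\mathrm dt.$$
By (8), (9) and (11), the terms with $l\neq i$ total at most $Ce^{-\gamma J}\|v_i\|$ in absolute value. By (8), the term $l=i$ differs from $h_{v_i}(\psi_{i,Q})$ by at most
$$C\|v_i\|\big(\|G-\psi_{i,Q}\|_{C^1(O_i')}+|S|\big).$$
For large $k$ and small $r$, each of these two errors is at most $c_0\|v_i\|$. The whole sum thus has absolute value at least $c_0\|v_i\|$.

Dividing by $\|G\|_K$ and using (9) and (11), we obtain
$$D_k(S)\ge c\|v_i\|A_i^je^{-\gamma J}\ge c|S|A_1^{(1-\beta)J}e^{-\beta J}\ge c|S|\,e^{k[(1-\beta)(\tau-\beta)-\beta]}.$$
Taking $\beta$ small and then $k$ large proves part 2. ∎

### 3.4 Transformation estimation

We keep the least-squares form of [1] and use the new kernels. Let $\hat T_k$ be a measurable minimizer over $\Theta$ of
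$$\mathcal L_n(T)=\sum_{j=1}^{\kappa}\big[\hat m_X(\phi_j\circ T)-\hat m_Y(\phi_j)\big]^2.\tag{12}$$
We first show that approximate agreement of the moments forces an accurate pose.

**Lemma 2.** *Assume (A1)–(A3) and fix $\varepsilon>0$. For all large $k$, the following holds. If $\mu,\nu\in\mathcal M$ and $S\in\Theta\Theta^{-1}$ satisfy*
$$\Big|\int P\circ S\,\mathrm d\nu-\int P\,\mathrm d\mu\Big|\le k^7\|P\|_K\quad\text{for all }P\in\mathcal P_k,\tag{13}$$
*then $|S|\le e^{-k(\tau-\varepsilon)}$.*

*Proof.* We claim that $|S|\to0$ uniformly under (13). Otherwise, by compactness, there are triples $(S_k,\mu_k,\nu_k)$ satisfying (13) along a subsequence, with $S_k\to S\ne\mathrm{Id}$ and with weak limits $\mu,\nu\in\mathcal M$.

Take a continuous $\psi$ with compact support in $\operatorname{int}\Omega\setminus K$. With $D=\operatorname{diam}\Omega$, define
$$P_k(x)=c_k\int\psi(y)\big(1-\|x-y\|^2/D^2\big)^{\lfloor k/2\rfloor}\mathrm dy,$$
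where $c_k=O(k^{3/2})$ gives the kernel unit integral over the ball of radius $D$. Then $P_k\in\mathcal P_k$, $P_k\to\psi$ uniformly on $\Omega$, and $\|P_k\|_K\le Ce^{-ck}$.

Passing to the limit in (13) yields $\int\psi\circ S\,\mathrm d\nu=\int\psi\,\mathrm d\lambda$. Hence $S_\#\nu=\lambda$ off $K$, which contradicts (A3). This proves the claim.

Next, $\mu-\lambda$ and $\nu-\lambda$ are supported in $K$, and $SK\subset K^{C|S|}$. By (5), (13) and the claim,
$$D_k(S)\le k^7+1+e^{Ck\sqrt{|S|}}=e^{o(k)}$$
uniformly. Part 2 of Theorem 1, applied with $\varepsilon/2$, completes the proof. ∎

**Lemma 3.** *Assume (A1)–(A3), and let $\hat m_X,\hat m_Y$ be any random linear functionals on $\mathcal P_k$ satisfying (3). For every $\varepsilon>0$ and all large $k$, uniformly in $T_0,\mu,\nu$,*
$$\mathbb E|\hat T_kT_0^{-1}|\le e^{-k(\tau-\varepsilon)}+C^k\,\mathbb E\Delta_k^2.\tag{14}$$

*Proof.* Let $\mathcal L$ be (12) with the moments replaced by their means. By orthonormality,
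$$\mathcal L(T)^{1/2}=\sup_{P\in\mathcal P_k,\ \|P\|_{L^2(K)}\le1}\Big|\int P\circ TT_0^{-1}\,\mathrm d\nu-\int P\,\mathrm d\mu\Big|,$$
and $\mathcal L_n^{1/2}$ has the analogous representation. Since $\mu=\nu$ off $K$, (6) gives $\mathcal L(T_0)^{1/2}\le Ck^6$.

For $P$ in this supremum and $T\in\Theta$, (6) bounds $P\circ T$ by $C^k$ on $[-1,1]^3$. Expanding in products of Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^k$, with a larger $C$. Hence
$$\sup_\Theta|\mathcal L_n^{1/2}-\mathcal L^{1/2}|\le C_1^k\Delta_k.$$

On the event $C_1^k\Delta_k\le1$, minimality gives $\mathcal L(\hat T_k)^{1/2}\le Ck^6+2$. As $\|P\|_{L^2(K)}\le C\|P\|_K$, the motion $S=\hat T_kT_0^{-1}$ then satisfies (13) for large $k$, and Lemma 2 applies. The complementary event has probability at most $C_1^{2k}\mathbb E\Delta_k^2$, and the error is bounded on $\Theta$. ∎

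We can now determine the minimax error.

**Theorem 2 (Exact minimax exponent).** *Assume (A1)–(A3) and the noise model (1). Put $\Lambda_n=\log(\sigma^2\log n)$, and suppose that $\Lambda_n\to\infty$ and $\Lambda_n=o(\log n)$. Then*
$$\mathcal R_n=\exp\Big\{-(\tau+o(1))\frac{\log n}{\Lambda_n}\Big\}.$$
*The estimator (12) with $k=\lfloor\log n/\Lambda_n\rfloor$ attains this exponent. In particular, for fixed $\sigma$,*
$$\mathcal R_n=n^{-(\tau+o(1))/\log\log n}.$$

*Proof.* *Upper bound.* For the stated degree, $k\to\infty$, $n\ge e^{k\Lambda_n}$ and $\sigma^2k\le e^{\Lambda_n}/\Lambda_n$. Thus (4) gives $\mathbb E\Delta_k^2\le(C/\Lambda_n)^k$. The second term in (14) is eventually smaller than the first, and $\varepsilon$ is arbitrary.

*Lower bound.* We hide a small motion of the shared scene by changing the contents of $K$. Fix $\varepsilon>0$, and choose $0<\delta\le r_0/4$ with $C_K\sqrt\delta\le\varepsilon$. Set
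$$k=\lceil(1+\varepsilon)\log n/\Lambda_n\rceil,\qquad s=e^{-k(\tau+3\varepsilon)},\qquad S=e^{sv_*}.$$
By part 1 of Theorem 1 and (5), for large $n$,
$$\Big|\int(P\circ S-P)\,\mathrm d\lambda\Big|\le e^{-k\varepsilon}\|P\|_{K_\delta},\qquad P\in\mathcal P_k.$$

The Hahn–Banach and Riesz theorems give a signed measure $\pi$ on $K_\delta$, of total variation norm at most $e^{-k\varepsilon}$, with the same moments up to degree $k$ as $S_\#\lambda-\lambda$. Its positive and negative parts have a common mass $b$, which is at most $w/2$ for large $n$.

Fix $x_0\in K_\delta$ and define
$$\nu_0=\lambda+\pi^++(w-b)\delta_{x_0},\qquad \nu_1=\lambda+S^{-1}_\#\big(\pi^-+(w-b)\delta_{x_0}\big).\tag{15}$$
For large $n$ we have $S^{-1}K_\delta\subset K$ and $S^{-1}\in\Theta$. In particular, both measures are probability measures in $\mathcal M$.

Compare $(T_0,\nu)=(\mathrm{Id},\nu_0)$ with $(T_0,\nu)=(S^{-1},\nu_1)$, using the same target law. In the source frame, the two noiseless laws differ by
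$$q=S_\#\nu_1-\nu_0=S_\#\lambda-\lambda-\pi.$$
This measure annihilates $\mathcal P_k$ and has total variation norm at most 2.

Let $\varphi$ be the source noise density. The observed density under the first hypothesis is at least $(w/2)\varphi(\cdot-x_0)$. The $\chi^2$ divergence for one observation therefore satisfies
$$\chi^2\le\frac2w\int\frac{(\varphi*q)^2}{\varphi(\cdot-x_0)}=\frac2w\iint\exp\Big\{\frac{(x-x_0)^\top\Sigma_X^{-1}(x'-x_0)}{\sigma^2}\Big\}q(\mathrm dx)\,q(\mathrm dx').$$
In the exponential series, the terms of order at most $k$ integrate to zero. Since $\sigma^2k\ge e^{\Lambda_n}/\Lambda_n\to\infty$,
$$\chi^2\le C\sum_{j>k}\frac{(C/\sigma^2)^j}{j!}\le\Big(\frac{C}{\sigma^2k}\Big)^k\le e^{-k(\Lambda_n-\log\Lambda_n-C)}=o(1/n).$$
Hence the total variation distance between the laws of the complete data tends to zero.

Every estimate satisfies $|\hat T|+|\hat TS|\ge|S|\ge cs$. It follows that $\mathcal R_n\ge ce^{-k(\tau+3\varepsilon)}$. Letting $\varepsilon\downarrow0$ proves the theorem. ∎

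The lower bound allows $\mu=\lambda$. It therefore holds for a static scene in which $K$ is simply hidden from the target sensor, even if the target cloud is replaced by a perfect map. It covers every procedure, including those that crop the clouds or weight points by estimated overlap.

**Corollary 1.** *Assume (A1)–(A3) and (1), with $\sigma=\sigma_n$ bounded. Then $\mathcal R_n=O(n^{-c})$ for some $c>0$ if and only if $\sigma_n^2\log n$ is bounded.*

*Proof.* If $\sigma_n^2\log n$ is unbounded, apply Theorem 2 along a subsequence on which it diverges. If it is bounded, take $k=\lfloor a\log n\rfloor$ with $0<a\le1$. Then (4) and (14) bound the error by $e^{-k\tau/2}+C^k/n$, where $C$ does not depend on $a$. This is polynomially small when $a$ is small enough. ∎

The procedure is summarized below. It uses neither $\lambda$, $w$ nor $\tau$, and it reads each point only once.

> **Algorithm 1: Moment registration under partial overlap**
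>
> **Input:** the two clouds, $n$, $K$, $\Theta$, the noise laws and the degree $k$.
>
> 1. Orthonormalize the monomials of degree at most $k$ in $L^2(K)$.
> 2. Compute the corrected monomial moments of each cloud in its own sensor frame.
> 3. Evaluate (12) from these moments by linearity, and minimize it over $\Theta$.
>
> **Output:** the minimizer $\hat T_k$.

### 3.5 Range and angle noise

A radar measures range and direction, so its Cartesian noise depends on the position of the scatterer relative to the sensor. Lemma 3 applies to this situation as well.

Suppose that a scatterer at $\rho u$ in the sensor frame, with $\rho\ge0$ and $u\in\mathbb S^2$, is reported as $(\rho',u')$. Here $\rho'=\rho+\sigma_r\xi$ with $\xi$ standard normal. Independently, $u'$ has the heat-kernel density
$$\sum_{l\ge0}(2l+1)e^{-l(l+1)\sigma_a^2/2}L_l(u\cdot u')\tag{16}$$
with respect to the uniform probability measure, where $L_l$ is the Legendre polynomial. This is the spherical analogue of Gaussian noise with angular standard deviation $\sigma_a$. The levels $\sigma_r\ge0$ and $\sigma_a>0$ are fixed and known.

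**Theorem 3 (Radar noise).** *Assume (A1)–(A3) and this noise model. With the corrected moments (17) below, Algorithm 1 has worst-case expected error at most*
$$\exp\{-(\tau-o(1))\sqrt{\log n}/\sigma_a\}.$$
*Suppose also that the interior of $K$ contains a sector $\{\rho u:\rho\in I,\ u\in\Gamma\}$. Here $\Gamma$ is a closed spherical cap of positive radius, and $I\subset(0,\infty)$ is a compact interval containing $\|z\|$ for all $z\in\operatorname{supp}\lambda$. Then, for large $n$,*
$$\mathcal R_n\ge\exp\{-C\sqrt{\log n}/\sigma_a\}.$$

*Proof.* Expand $u^\alpha=\sum_{l\le|\alpha|}Y_{\alpha,l}(u)$ in spherical harmonics. Each component has $L^2$ norm at most one, so $|Y_{\alpha,l}|\le\sqrt{2l+1}$. With $\tilde\xi$ standard normal, the statistic
$$\mathbb E_{\tilde\xi}(\rho'+\mathrm i\sigma_r\tilde\xi)^{|\alpha|}\cdot\sum_{l\le|\alpha|}e^{l(l+1)\sigma_a^2/2}\,Y_{\alpha,l}(u')\tag{17}$$
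is unbiased for $(\rho u)^\alpha$. Averaging over the trials and extending linearly gives (3), with
$$\mathbb E\Delta_k^2\le n^{-1}(Ck)^ke^{k(k+1)\sigma_a^2}.$$
For $k=\lfloor\sqrt{\log n}/\sigma_a-(\log n)^{1/4}\rfloor$, this is at most $\exp\{-c(\log n)^{3/4}\}$. Lemma 3 gives the upper bound.

For the lower bound, put $k=\lceil2\sqrt{\log n}/\sigma_a\rceil$. The spherical polynomials of degree at most $k$ form a space of dimension $(k+1)^2$, and restriction to $\Gamma$ is injective. Choose interpolation nodes $u_j\in\Gamma$ that maximize the absolute value of the interpolation determinant. The corresponding Lagrange polynomials $\ell_j$ then satisfy $|\ell_j|\le1$ on $\Gamma$.

A trigonometric polynomial of degree $k$ bounded by one on a fixed arc is bounded by $C^k$ everywhere, and its derivative is at most $k$ times its maximum [15]. Applying these facts on great circles gives $|\ell_j|+\|\nabla\ell_j\|\le C^k$ on $\mathbb S^2$.

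Let $S$ be a rotation about the origin through an angle $s$. Writing $z=\rho u$, define
$$\pi=\sum_j\int\big(\ell_j(Su)-\ell_j(u)\big)\,\delta_{\rho u_j}\,\lambda(\mathrm dz).$$
This measure is supported in the sector and has total mass zero. Its total variation norm is at most $C^ks$, which is at most $w$ when $s=C_2^{-k}$ with $C_2$ large. For large $n$, we can therefore form the two hypotheses (15), with $x_0$ in the sector.

By interpolation, $q=S_\#\lambda-\lambda-\pi$ annihilates every product of a bounded measurable function of $\rho$ and a spherical polynomial of degree at most $k$. Hence the terms $l\le k$ of (16) contribute nothing to the difference between the observed laws. Since $|L_l|\le1$, the total variation distance for one observation is at most
$$2\sum_{l>k}(2l+1)e^{-l(l+1)\sigma_a^2/2}=o(1/n).$$
As in Theorem 2, $\mathcal R_n\ge cs$, which is the claimed bound. ∎

## 4. Examples

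The exponent separates into a function $V$, determined by visibility, and a level $\tau$, selected by the scene. Both are explicit in common situations.

### 4.1 One occluded or moving object

Let $K$ be the ball of radius $b$ about $x_0$. For $x\notin K$,
$$V(x)=\operatorname{arccosh}(\|x-x_0\|/b).$$
Chebyshev polynomials in the direction $x-x_0$ give the lower bound. Chebyshev's inequality on the corresponding diameter gives the upper bound.

By Theorem 2, a single such region excludes every polynomial rate at fixed Gaussian noise. Moving it farther from the shared scene increases $\tau$ only logarithmically in the distance.

### 4.2 Range-limited overlap

Let $K=\{a\le\|x\|\le b\}$ with $0<a<b$, and let the shared scene lie in the inner ball. For $\|x\|<a$,
$$V(x)=\frac12\operatorname{arccosh}\frac{a^2+b^2-2\|x\|^2}{b^2-a^2}=\operatorname{artanh}\sqrt{\frac{a^2-\|x\|^2}{b^2-\|x\|^2}}.$$
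Chebyshev polynomials in $\|x\|^2$ give the lower bound. For the upper bound, restrict to the line through the origin and $x$. On this line the displayed function is the Green function of $[-b,-a]\cup[a,b]$, which bounds polynomial growth by the maximum principle.

### 4.3 The role of the scene

Suppose that $\lambda$ consists of finitely many point scatterers, at least three, with no three collinear. The support of $h_v$ consists of the scatterers at which $v\neq0$. A nonzero rigid field vanishes at no more than two of them, and any two can be chosen. Hence $\tau$ is the *third largest* value of $V$ among the scatterers, counted with multiplicity.

For a general scene, let $x_*$ maximize $V$ on $\operatorname{supp}\lambda$. If the scene has no infinitesimal symmetry in any neighborhood of $x_*$, then $\tau=V(x_*)$. For instance, take $a=b/2$ in Section 4.2 and suppose this condition holds at the center. Then $\tau=\tfrac12\log3$.

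## 5. Conclusions

We have determined the minimax exponent of rigid registration under Gaussian noise and partial overlap, for every bounded scene and known unshared region satisfying (A1)–(A3). At fixed noise, accuracy $\delta$ requires
$$n=(1/\delta)^{(1/\tau+o(1))\log\log(1/\delta)}$$
points, and this many suffice. The constant $\tau$ depends on where the unshared region lies, but not on the fraction of unshared points or on the noise covariance. Moment matching attains it with the orthonormal polynomials of that region.

The results are asymptotic on a logarithmic scale, and the $o(1)$ terms depend on the scene. They assume known noise laws and a global minimizer of (12). For radar noise, the upper and lower exponents agree in order, but their constants are not matched. Finding that constant, and treating an unknown unshared region, are natural next steps.
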